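\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Architecture Transfer without Weights in ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what a pruned ReLU architecture still knows about a task after all its weights are redrawn from a Gaussian.
In principle, it can know everything.
For every classifier of one-hot inputs in dimension $d$, there is a pruned multilayer perceptron whose $O(d)$ untrained features make the classifier linearly separable, and one labelled example fixes the separating head.
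These features have wildly fluctuating scales, and we prove that well-conditioned transfer is, in contrast, severely limited.
First, every finite architecture lies, in the supermodular order, between a random affine function and a random weighted norm of the input.
As a result, weighted Euclidean norms are the only nonnegative functions that architectures can store at a controlled scale.
Second, the unit balls of the kernels of \emph{all} ReLU architectures, of every size and depth, together have Rademacher complexity $\tilde O((d/n)^{1/3})$ on $n$ points.
For wide networks, at fixed head norm and accuracy, an architecture found with unlimited source data is therefore worth only $\tilde O(d)$ target examples.
\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
Transfer learning usually passes knowledge from one task to another through trained weights.
Colombo and Gao \cite{CG} propose to pass it through the \emph{architecture}.
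They prune a large network on a source task, discard the weights, draw new Gaussian ones, and retrain on a few target examples.
Their method rests on the conjecture that an architecture can be disentangled from its weights.
Their experiments, like those of \cite{Frankle}, also suggest that little more than the layer-wise density of the mask matters.
This leaves open a question that comes before the choice of a search algorithm:
how much can the \emph{best possible} architecture know, if it must be chosen before its weights?

\paragraph{In this paper.}
We study this question for ReLU networks on arbitrary graphs.
The architecture may be of any size and may be designed with full knowledge of the target.
We show that
i) with an unrestricted linear head, architectures alone can transfer every classifier of one-hot inputs (Theorem \ref{thm:univ}),
ii) at a controlled scale, the only nonnegative functions they can store are $(a_0+\sum_i a_ix_i^2)^{1/2}$ (Theorems \ref{thm:comp} and \ref{thm:rigid}), and
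iii) with a bounded head, all wide architectures together cannot fit more than $\tilde O(d)$ random labels (Theorem \ref{thm:cap}).

\paragraph{Technical contribution.}
Each result has its own mechanism.
For i), we build an amplifier that turns a rare sign disagreement between two inputs into a likely and arbitrarily large difference of magnitudes.
For ii), we observe that a ReLU unit with sign-symmetric weights returns the pointwise maximum or minimum of two linearized networks.
This gives a Slepian-type inequality \cite{Slepian} at finite width, with no error term.
For iii), we expand the kernel of an arbitrary architecture over the trees of a critical branching process.
A tree with $m$ nodes gives a feature with $O(md)$ parameters, and the tail of $m$ has a bound that does not depend on the architecture.

\paragraph{Related Work.}
{\bf Weight-agnostic networks} were found empirically in \cite{GH}, with a single shared weight and mixed activations.
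The strong lottery ticket theorem \cite{Malach} chooses the mask \emph{after} seeing the weights, and \cite{Williams} does the same with the biases.
Here the mask comes first.
{\bf Priors of finite networks} are known exactly at a single input for fully connected layers \cite{ZP}.
We borrow from \cite{HN} the use of sign symmetry to turn ReLUs into independent masks, which is done there for the gradient at one input.
Bias towards simple functions was proved for infinitely wide fully connected networks in \cite{DKL,Mingard}.
Our comparison covers joint laws at any number of inputs, on every finite graph.
{\bf Compositional kernels} go back to \cite{CS,DFS}, and their branching-process expansion to \cite{DFGS,LT}.
For fully connected networks on the sphere, depth does not change the approximation properties of the kernel \cite{BB}.
Generalization bounds for a given limit of masks appear in \cite{Pham}.
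Bounds for learned kernels \cite{SB} grow with the pseudo-dimension of the kernel family.
To the best of our knowledge, no earlier bound holds uniformly over architectures of unbounded size.

\section{Methods}

\subsection{Problem formulation}
An \emph{architecture} is a finite directed acyclic graph with sources $0,\dots,d$, hidden units, one output, and a number $\sigma_{uv}>0$ on each edge $u\to v$.
On an input $x\in\R^d$ we set $x_0=1$ and compute
\[
h_i=x_i\ \text{ for sources},\qquad z_v=\sum_{u\to v}\theta_{uv}h_u,\qquad h_v=(z_v)_+\ \text{ for hidden units}.
\]
Edges that leave source $0$ are the biases.
The output is $Y=z_{\rm out}$, and the depth $D$ is the largest number of edges on a path.

\begin{assumption}\label{ass}
The weights $\theta_{uv}\sim{\cal N}(0,\sigma_{uv}^2)$ are independent and are drawn after the architecture is fixed.
\end{assumption}

\noindent
We make this assumption throughout.
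It covers any mask of a multilayer perceptron (MLP), with a common variance as in \cite{CG} or with fan-in scaling.
The \emph{features} are $\Phi=(\sigma_{u,\rm out}h_u)_{u\to{\rm out}}$.
We write $\bar\Phi=\Phi/\|\Phi\|$, with $\bar\Phi=0$ if $\Phi=0$.
A \emph{head} is a linear function of the features, chosen after the weights are drawn.
On points $x^1,\dots,x^n$ with labels $y_j=\pm1$, the best average margin of a unit-norm head is
\begin{equation}\label{eq:margin}
M=\sup_{\|\beta\|\le1}\frac1n\sum_jy_j\langle\beta,\bar\Phi(x^j)\rangle
=\Big\|\frac1n\sum_jy_j\bar\Phi(x^j)\Big\|.
\end{equation}
A \emph{diagonal form} is a function $Q(x)=\sum_{i=0}^da_ix_i^2$ with all $a_i\ge0$.
The letter $C$ denotes absolute constants.
All proofs are in Appendix \ref{app:proofs}.

\subsection{Transfer with an unrestricted head}
Let $X\subseteq\{0,1\}^d$ consist of vectors with the same number of ones, for example one-hot encodings of strings of a given length.
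Given units $h_1,\dots,h_k$ and one example $x^\circ$ of class $0$, define the linear classifier
\begin{equation}\label{eq:head}
\hat f(x)={\bf 1}\Big[\sum_{j:\,h_j(x^\circ)>0}\frac{h_j(x)}{h_j(x^\circ)}>2k\sqrt d\Big].
\end{equation}

\begin{theorem}[Universality]\label{thm:univ}
Let $f:X\to\{0,1\}$, $0<\sigma\le1/2$, $k\ge1$ and $\delta>0$.
There is a pruned MLP with last hidden layer $h_1,\dots,h_k$ such that, with i.i.d.\ ${\cal N}(0,\sigma^2)$ weights,
\[
\PP\big(\hat f(x)\ne f(x)\big)\le(5/6)^k+\delta
\qquad\text{for all }x\in X\text{ and }x^\circ\in f^{-1}(0).
\]
\end{theorem}

By a union bound, $k=O(d+\log(1/\delta))$ features suffice for $\hat f=f$ on all of $X$ with probability $1-\delta$.
No hidden weight is trained, so $f$ is held by the mask alone.
This is an existence result.
The network is enormous, and we give no useful bound on its size.

\subsection{Two reference models}
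Let $\xi_v$, $g$ and $g_i$ be independent standard Gaussians.
For each source $i$, let
\begin{equation}\label{eq:A}
A_i=\sum_{\text{paths from }i\text{ to the output}}\ \ \prod_{\text{edges }u\to v}\sigma_{uv}^2\prod_{\text{hidden }v}(\xi_v)_+^2,
\end{equation}
where the products run along the path.
The two reference models are
\[
Y_{\rm lin}(x)=\sum_{i=0}^dg_i\sqrt{A_i}\,x_i,\qquad
Y_{\rm norm}(x)=g\Big(\sum_{i=0}^dA_ix_i^2\Big)^{1/2}.
\]
A function $\Gamma:\R^n\to\R$ is \emph{supermodular} if $\Gamma(a\vee b)+\Gamma(a\wedge b)\ge\Gamma(a)+\Gamma(b)$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum.
Such functions reward coordinates that move together.
Examples are the indicator of the positive orthant and $-|\varphi(a_1)-\psi(a_2)|$ for nondecreasing $\varphi,\psi$.

\begin{theorem}[Comparison]\label{thm:comp}
For every architecture, every finite set of inputs, and every bounded measurable supermodular function $\Gamma$ of the values at these inputs,
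\begin{equation}\label{eq:comp}
\E\,\Gamma(Y_{\rm lin})\le\E\,\Gamma(Y)\le\E\,\Gamma(Y_{\rm norm}),
\qquad
\E\,\Gamma(|Y|)\le\E\,\Gamma(|Y_{\rm norm}|).
\end{equation}
In particular, the three models have the same law at each single input.
The first inequality holds for all independent symmetric weights, with $Y_{\rm lin}$ replaced by another random affine function.
\end{theorem}

The last sentence covers the $\pm1$ weights suggested in \cite{CG}, when their signs are random.
The upper bound identifies the functions that an architecture can compute up to a random factor whose law converges.
Deterministic rescalings are included, since they can be absorbed in the output variances.

\begin{theorem}[Rigidity]\label{thm:rigid}
Let $X\subset\R^d$ be finite and $f:X\to[0,\infty)$.
Suppose that, along some sequence of architectures, $|Y|$ converges in law on $X$ to $cf$, where $c$ is a random scalar with $\PP(c>0)>0$.
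Then $f^2$ agrees on $X$ with a diagonal form.
Conversely, for every diagonal form $Q$ there is a sequence along which $Y$ converges in law on $X$ to $g\sqrt Q$.
\end{theorem}

\subsection{Capacity analysis}
Let $J(\rho)=\big(\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho\big)/\pi$.
Following \cite{CS,DFS}, let $H_i(x,x')=x_ix_i'$ for sources and define recursively
\begin{equation}\label{eq:kernel}
\begin{aligned}
K_v&=\sum_{u\to v}\sigma_{uv}^2H_u,& Q_v(x)&=K_v(x,x),\\
\kappa_v(x,x')&=\frac{K_v(x,x')}{\sqrt{Q_v(x)Q_v(x')}},\quad&
H_v(x,x')&=\tfrac12\sqrt{Q_v(x)Q_v(x')}\,J(\kappa_v(x,x')),
\end{aligned}
\end{equation}
with $0/0=0$.
The \emph{kernel of the architecture} is $\kappa=\kappa_{\rm out}$.
The \emph{share} of an edge is
\[
\omega_v(u|x)=\sigma_{uv}^2H_u(x,x)/Q_v(x).
\]
Let $\tau$ be the largest share of an edge that leaves a hidden unit, over the inputs under consideration.
Thus $1/\tau$ is an effective minimal fan-in.
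We can widen an architecture by replacing each hidden unit with $r$ copies and dividing its outgoing variances by $r$.
This preserves $\kappa$ and divides $\tau$ by $r$.

To cover linearized fine-tuning of all weights, with arbitrary learning rates $\eta_{uv}\ge0$, we also use the tangent kernel \cite{JGH,Yang},
\[
\Theta_v=\sum_{u\to v}\sigma_{uv}^2\Big(\eta_{uv}H_u+\tfrac12J'(\kappa_u)\Theta_u\Big),
\]
where the second term is absent when $u$ is a source.
Let $\vartheta$ be $\Theta_{\rm out}$ normalized by its diagonal, as for $\kappa$.
For any kernel $k$, the best average margin in its unit ball is $M_k=(y^\top ky)^{1/2}/n$, where $k$ also denotes the Gram matrix.

\begin{theorem}[Capacity]\label{thm:cap}
Let $x^1,\dots,x^n\in\R^d$ be arbitrary, $n\ge3$, and let the labels be independent fair signs.
With probability at least $1-1/n$ over the labels, all architectures simultaneously satisfy
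\begin{align}
M_\kappa&\le C\Big(\frac{d\log^2n}{n}\Big)^{1/3},\label{eq:cap1}\\
\E_\theta M&\le C\Big(\frac{d\log^2n}{n}\Big)^{1/3}+CD\tau^{1/4},\label{eq:cap2}\\
M_\vartheta&\le C\sqrt D\,\Big(\frac{d\log^2n}{n}\Big)^{1/6}.\label{eq:cap3}
\end{align}
\end{theorem}

The architecture may depend on the labels, and \eqref{eq:cap1} involves neither its size nor its depth.
The threshold $n\approx d$ is optimal up to the logarithms.
Indeed, take the $d$ standard basis vectors with any labels, and feed the output from two networks of Theorem \ref{thm:rigid}, with forms $\sum_{y_i=1}x_i^2$ and $\sum_{y_i=-1}x_i^2$.
Then $\kappa$ tends to $1$ within classes and is $0$ across them, so $M_\kappa\ge1/\sqrt2$ in the limit.

\section{Applications}

\subsection{Hard targets at every width}
Theorem \ref{thm:comp} implies that no architecture changes sign more often, on average, than its affine reference model.
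This limits bounded heads however narrow the network is.

\begin{corollary}\label{cor:hard}
For every architecture,
i) $\E M\le\pi/n$ for alternating labels on an even number $n$ of points along a line, and
ii) $\E M\le\pi/(2\sqrt p)$ for the parity of $p$ bits, under any affine encoding of the cube.
\end{corollary}

For $n=2^L$ equally spaced points, the labels in i) are computed by a ReLU network with $O(L)$ weights \cite{Telgarsky}.
Its weights solve the task exactly, whereas every architecture with fresh weights has an exponentially small expected margin.

\subsection{The value of source data}
Let ${\cal F}_B$ be the union, over all architectures, of the balls of radius $B\ge1$ in the Hilbert spaces of their kernels $\kappa$.

\begin{corollary}\label{cor:value}
For every distribution on $\R^d\times\{\pm1\}$, with probability $1-\delta$ over $n\ge3$ independent examples, the empirical and true hinge risks differ by at most
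\[
\Delta=CB\Big(\frac{d\log^2n}{n}\Big)^{1/3}+CB\sqrt{\frac{\log(2/\delta)}{n}}
\]
uniformly over ${\cal F}_B$.
\end{corollary}

Minimizing the empirical risk over ${\cal F}_B$ uses no source data and comes within $2\Delta$ of the best architecture with its best head.
Hence $\tilde O(dB^3/\epsilon^3)$ target examples replace any transferred wide architecture, up to risk $\epsilon$.
This is a statistical statement, as the minimization may be expensive.

\subsection{Layer-wise sparsity}
The networks that prove the converse in Theorem \ref{thm:rigid} are dense after the first layer, and their first layer only sets how many units read each input.
So every nonnegative function that some mask stores at a controlled scale is also stored by a mask whose later layers are unchanged by reshuffling.
This is a rigorous counterpart, for untrained networks, of the observations in \cite{Frankle,CG}.

\section{Discussion}

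\subsection{Results}
Whether a ReLU architecture can be disentangled from its weights depends on how its features are read.
With an unrestricted head, a mask can hold any classifier of one-hot inputs.
With a bounded head on a wide network, it can hold $\tilde O(d)$ random labels, about as many as a linear model, however many edges it has.

Our upper bounds do not cover weight sharing, normalization layers, or fine-tuning beyond the linearized regime.
They therefore do not contradict the convolutional experiments of \cite{CG}.

\subsection{Directions}
We leave the following questions open.
\begin{itemize}
\item Can the term $D\tau^{1/4}$ be removed from \eqref{eq:cap2}, or the factor $\sqrt D$ from \eqref{eq:cap3}?
\item Is the exponent $1/3$ in \eqref{eq:cap1} optimal?
\item Does Theorem \ref{thm:univ} hold with masks of polynomial size when $f$ has a small circuit?
\item Does Theorem \ref{thm:rigid} survive if the law of the random factor is allowed to spread without limit?
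\end{itemize}

\appendix

\section{Algorithms}\label{app:alg}
This appendix builds the mask of Theorem \ref{thm:univ}.
A \emph{signal} is the output of an architecture.
If $S'$ and $S''$ are independent signals, $\lambda>0$, and $g$ is a fresh standard Gaussian, then $S'+\lambda S''$ and $g\,(S')_+$ are signals.
The first merges two outputs, with parallel edges combined, and the second turns an output into a hidden unit.
Every signal $S$ has the same law as $-S$.

\medskip
{\bf input:} the points $w^1,\dots,w^m$ of $f^{-1}(1)$, the number $k$, and small numbers $\lambda_0,\dots,\lambda_T>0$, where $T=2^{m+4}$.

{\bf 1.} Let $Q_j(x)=\sum_{i\ge1:\,w^j_i=0}x_i^2$.
Using Theorem \ref{thm:rigid}, take independent signals $L_j$ that are close in law to $g_j\sqrt{Q_j}$.

{\bf 2.} With fresh standard Gaussians $g_j'$, let
\[
S_0=\sum_{j=1}^m\lambda_0^j\,g_j'\,(L_j)_++\lambda_0^{m+1}g_{m+1}'.
\]

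{\bf 3.} For $t<T$, take independent copies $S_t',S_t''$ of $S_t$ and a fresh $g$, and let
\begin{equation}\label{eq:amp}
S_{t+1}=g\,(S_t')_++\lambda_{t+1}S_t''.
\end{equation}

{\bf 4.} Let $h_1,\dots,h_k$ be independent copies of $(S_T)_+$.

{\bf 5.} Assign integer levels that increase along edges, with the sources at level $0$ and $h_1,\dots,h_k$ alone at the top.
Fix a large integer $\ell_0$.
Replace each edge of variance $s^2$ by $\lceil s^2/(2(\sigma^2/2)^\ell)\rceil$ internally disjoint, bias-free paths with $\ell$ edges of variance $\sigma^2$.
Here $\ell$ is $\ell_0$ times the difference of the levels of its endpoints.

{\bf output:} the resulting layered graph, which is a mask of an MLP.

\section{Analysis}\label{app:proofs}

\subsection{Definitions}
We number the hidden units $1,\dots,N$ in topological order, and give the output the number $N+1$.
Given the weights that enter earlier units, $z_v$ is a centred Gaussian process with covariance
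\[
\hat K_v(x,x')=\sum_{u\to v}\sigma_{uv}^2h_u(x)h_u(x'),\qquad\hat Q_v(x)=\hat K_v(x,x).
\]
By induction, $Q_v=\E\hat Q_v$ is a diagonal form.
Since $J(0)=1/\pi$ and $J'(\rho)=\frac12+\frac1\pi\arcsin\rho$, we can write $J(\rho)=\sum_{k\ge0}p_k\rho^k$ on $[-1,1]$, with $p_k\ge0$ and $J(1)=J'(1)=1$.
Moreover,
\begin{equation}\label{eq:J}
J(\cos\phi)-\cos\phi=(\sin\phi-\phi\cos\phi)/\pi,
\qquad\text{so}\qquad J(\rho)-\rho\ge(1-\rho)^{3/2}/C.
\end{equation}
We use three published facts.
\begin{itemize}
\item[-] \emph{Lorentz's inequality} (\cite{Lorentz}; \cite[Section 3.9]{MS}).
Among random vectors with given marginals, the expectation of a bounded measurable supermodular function is largest when all coordinates are nondecreasing functions of one random variable.
\item[-] \emph{The arc-cosine formula} \cite{CS}.
If $z,z'$ are centred jointly Gaussian variables with covariance $K$, and $R$ is the product of their standard deviations, then $\E z_+z'_+=\Psi(R,K):=\frac12RJ(K/R)$.
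\item[-] \emph{Warren's bound} \cite{Warren,GJ}.
Any $n$ real polynomials of degree at most $b$ in $q\le n$ variables take at most $(8ebn/q)^q$ sign patterns in $\{-1,0,1\}^n$.
\end{itemize}

\subsection{Lemmas and proofs}

\paragraph{Proof of Theorem \ref{thm:comp}}
\emph{Lower bound.}
Let $Y^{(v)}$ be the network in which units $1,\dots,v$ are ReLUs and each later hidden unit computes $h_u=\mu_uz_u$, with independent fair masks $\mu_u\in\{0,1\}$.
Then $Y^{(0)}$ is affine and $Y^{(N)}=Y$.

In both $Y^{(v-1)}$ and $Y^{(v)}$, everything after $v$ is linear.
The output is therefore $U(x)+\alpha h_v(x)$, where $\alpha$ does not depend on $x$ and $U$ does not depend on the weights at $v$.
Negating all weights that enter or leave $v$ preserves their law, fixes $U$, and sends $(\alpha,z_v)$ to $(-\alpha,-z_v)$.
Put $V=U+\alpha z_v$.
The two resulting values of $Y^{(v)}$ are $U+\alpha\max(z_v,0)$ and $U+\alpha\min(z_v,0)$.
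As $\alpha$ is a scalar, these are $U\vee V$ and $U\wedge V$ in some order.
Hence
\[
\E\,\Gamma(Y^{(v)})=\tfrac12\E\big[\Gamma(U\vee V)+\Gamma(U\wedge V)\big]
\ge\tfrac12\E\big[\Gamma(U)+\Gamma(V)\big]=\E\,\Gamma(Y^{(v-1)}).
\]
So far we have used only independence and symmetry of the weights.

We have $Y^{(0)}(x)=\sum_i\delta_ix_i$, where $\delta_{\rm out}=1$ and $\delta_u=\mu_u\sum_{u\to v}\theta_{uv}\delta_v$, with $\mu_i=1$ for sources.
For Gaussian weights, reveal the outgoing weights in reverse topological order.
This gives the representation $\delta_u=\mu_ug_u(\sum_{u\to v}\sigma_{uv}^2\delta_v^2)^{1/2}$ with independent standard Gaussians $g_u$.
For hidden $u$, the variable $\mu_ug_u^2$ has the law of $(\xi_u)_+^2$.
Unrolling the recursion for $\delta_u^2$ gives \eqref{eq:A}, so $Y^{(0)}$ has the law of $Y_{\rm lin}$.

\emph{Upper bound.}
Now let $Y^{[v]}$ be the network in which units $1,\dots,v$ are unchanged and every later unit, including the output, uses $z_u(x)=\xi_u\hat Q_u(x)^{1/2}$, with $\xi_{\rm out}=g$.
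Then $Y^{[0]}=Y_{\rm norm}$ and $Y^{[N+1]}=Y$.

To compare $Y^{[v-1]}$ with $Y^{[v]}$, condition on the weights that enter earlier units and on the later $\xi_u$.
If $v$ is hidden, the output at $x$ is $g\,(B(x)+a\,z_v(x)_+^2)^{1/2}$, where $g$, $a\ge0$ and $B(x)\ge0$ are fixed.
These maps of $z_v(x)$ are monotone, all in the same direction.
So $\Gamma$ of the output is a supermodular function of $(z_v(x))_x$.
The same is clear if $v$ is the output.
The two versions of $z_v$ have the same marginals, and the one in $Y^{[v-1]}$ is nondecreasing in $\xi_v$.
Lorentz's inequality gives $\E\,\Gamma(Y^{[v]})\le\E\,\Gamma(Y^{[v-1]})$.
For absolute values, replace $g$ by $|g|$, and at the output apply Lorentz's inequality to $(|z_{\rm out}(x)|)_x$.

Finally, a function of one coordinate and its negative are both supermodular, so the marginals agree. $\square$

\begin{lemma}\label{lem:width}
For every architecture and inputs $x,x'$, with $R_v=\sqrt{Q_v(x)Q_v(x')}$,
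\[
\E|\hat K_v(x,x')-K_v(x,x')|\le CD^2\sqrt\tau\,R_v,\qquad
\E\big|\langle\bar\Phi(x),\bar\Phi(x')\rangle-\kappa(x,x')\big|\le CD^2\sqrt\tau.
\]
\end{lemma}

\paragraph{Proof of Lemma \ref{lem:width}}
We may assume $10D^2\tau\le1$, as otherwise the bounds are trivial.
If $Q_u(x)=0$, then $h_u(x)=0$ almost surely, and we omit such terms.
Put $\hat R_u=(\hat Q_u(x)\hat Q_u(x'))^{1/2}$.
By the arc-cosine formula, the variables $\Delta_u=h_u(x)h_u(x')-\Psi(\hat R_u,\hat K_u)$ are martingale differences, and hence orthogonal.
Summing over the hidden predecessors of $v$,
\begin{equation}\label{eq:err}
\hat K_v-K_v=\sum_u\sigma_{uv}^2\big(\Psi(\hat R_u,\hat K_u)-\Psi(R_u,K_u)\big)+\sum_u\sigma_{uv}^2\Delta_u.
\end{equation}

First take $x=x'$, and let $r_v$ be the $L^2$ norm of $\hat Q_v/Q_v-1$.
Here $\Psi(Q,Q)=Q/2$ and $\E\Delta_u^2=\frac54\E\hat Q_u^2$, so
\[
r_v\le\sum_u\omega_v(u|x)r_u+\Big(5\sum_u\omega_v(u|x)^2(1+r_u^2)\Big)^{1/2}.
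\]
By induction on the depth, $r_v\le r:=D\sqrt{10\tau}\le1$.
For general $x,x'$, it follows that $\E|\hat R_u/R_u-1|\le2r$ and $\E\Delta_u^2\le\frac32\E\hat R_u^2\le3R_u^2$.

Both partial derivatives of $\Psi$ lie in $[0,\frac12]$ on the convex set $|K|\le R$.
Also, $\sigma_{uv}^2R_u/(2R_v)=(\omega_v(u|x)\omega_v(u|x'))^{1/2}$, and these numbers are at most $\tau$ and sum to at most $1$.
With $e_v=\E|\hat K_v-K_v|/R_v$, equation \eqref{eq:err} gives $e_v\le\max_ue_u+2r+\sqrt{12\tau}$.
This proves the first bound.
The second follows because, at the output, $\langle\bar\Phi(x),\bar\Phi(x')\rangle=\hat K/\hat R$ and $|\hat K/\hat R-\hat K/R|\le|1-\hat R/R|$. $\square$

\paragraph{Proof of Theorem \ref{thm:rigid}}
We may assume $f\not\equiv0$.
The vectors $|Y_{\rm norm}|$ have the same marginals as $|Y|$, so they are tight.
Let $V$ be a subsequential limit in law.
The diagonal forms restricted to $X$ form a finitely generated cone, which is closed, so $V^2$ lies in it almost surely.
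If $f(x)=0$, then $V(x)=0$.
If $f(x),f(x')>0$, apply the last inequality of \eqref{eq:comp} to
\[
\Gamma(a)=-\big|\arctan(a_x/f(x))-\arctan(a_{x'}/f(x'))\big|.
\]
Since $\E\,\Gamma(|Y|)\to0$, we obtain $\E\,\Gamma(V)\ge0$, that is, $V(x)/f(x)=V(x')/f(x')$ almost surely.
So $V=c'f$, where $c'$ has the law of $c$.
Any outcome with $c'>0$ shows that $f^2$ is in the cone.

Conversely, let $Q=\sum_ia_ix_i^2$.
Give the first layer $\lceil ra_i\rceil$ units attached to source $i$ alone.
Add $L$ dense bias-free layers of width $r$, use a common variance, and scale the output so that $Q_{\rm out}\to Q$ as $r\to\infty$.
On $X$ we have $\tau=O(1/r)$.
At points where $Q>0$, the kernel $\kappa$ is at least the $L$-th iterate of $J$ at $-1$, which tends to $1$ by \eqref{eq:J}.
Let $r\to\infty$ and then $L\to\infty$.
By Lemma \ref{lem:width}, the conditional covariance of $Y$ tends in probability to $\sqrt{Q(x)Q(x')}$.
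As $Y$ is conditionally Gaussian, it converges in law to $g\sqrt Q$. $\square$

\paragraph{Proof of Theorem \ref{thm:univ}}
We first analyse steps 1--4 of Appendix \ref{app:alg} with the ideal signals $L_j=g_j\sqrt{Q_j}$.
All points of $X$ have the same number of ones, so $Q_j(w^j)=0$ and $1\le Q_j\le d$ elsewhere on $X$.
Each $S_t(x)$ contains an independent Gaussian bias, so it is nonzero almost surely.
Fix $x$ and $x^\circ$, let $\rho_t=S_t(x)/S_t(x^\circ)$, and put
\[
q_t=\PP(\rho_t<0),\qquad a_t=\PP(\rho_t>2k\sqrt d),\qquad b_t=\PP(0<\rho_t<2\sqrt d).
\]

\emph{The initial signal.}
As $\lambda_0\to0$, the first nonzero term dominates $S_0$.
If $f(x)=0$, this is the same term at $x$ and $x^\circ$.
The limit of $\rho_0$ then lies in $[d^{-1/2},d^{1/2}]$, so $b_0\to1$.
If $x=w^j$, the dominant terms differ exactly when $j$ is the first index with $g_j>0$.
Their signs are then independent, so $q_0\to2^{-j-1}\ge2^{-m-1}$.

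\emph{The amplifier.}
Fix $S_t$ and let $\lambda_{t+1}\to0$ in \eqref{eq:amp}.
There are four cases.
\begin{itemize}
\item[-] If $S_t'$ is positive at both inputs, $\rho_{t+1}$ tends to the ratio of $S_t'$.
\item[-] If it is negative at both, $\rho_{t+1}$ is the ratio of $S_t''$.
\item[-] If it is positive only at $x$, then $|\rho_{t+1}|\to\infty$, with a fair sign.
\item[-] If it is positive only at $x^\circ$, then $\rho_{t+1}\to0$, with a fair sign.
\end{itemize}
By symmetry, the sign of $S_t'(x^\circ)$ is fair and independent of the ratio of $S_t'$.
The first two cases therefore have probability $(1-q_t)/2$ each, and the last two $q_t/2$ each.
Up to errors that vanish with $\lambda_{t+1}$,
\begin{align*}
q_{t+1}&=\tfrac12(1-q_t)q_t+\tfrac12q_t=q_t(1-q_t/2),\\
a_{t+1}&\ge\tfrac12a_t+\tfrac12(1-q_t)a_t+\tfrac14q_t=\tfrac12-(\tfrac12-a_t)(1-q_t/2),\\
b_{t+1}&\ge\tfrac12b_t+\tfrac12(1-q_t)b_t\ge b_t^2.
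\end{align*}
Ignore the errors for a moment, and let $f(x)=1$.
Then $1/q_{t+1}\ge1/q_t+1/2$, so $q_T\le2/T$ and
\[
\tfrac12-a_T\le\tfrac12\prod_{t<T}(1-q_t/2)=\frac{q_T}{2q_0}\le\frac{2^{m+1}}T=\frac18.
\]
If $f(x)=0$, then $b_T=1$.
The recursions are continuous, and there are finitely many steps and pairs $(x,x^\circ)$.
We can thus choose $\lambda_0,\dots,\lambda_T$, in this order, so that $a_T>1/3$ whenever $f(x)=1$, and $b_T>1-\delta/(2k)$ whenever $f(x)=0$.

\emph{The head.}
If $f(x)=0$, all $k$ ratios lie in $(0,2\sqrt d)$ with probability at least $1-\delta/2$, and then $\hat f(x)=0$.
If $f(x)=1$, each copy satisfies $S_T(x^\circ)>0$ and $\rho_T>2k\sqrt d$ with probability $a_T/2>1/6$.
One such copy forces $\hat f(x)=1$, because all terms in \eqref{eq:head} are nonnegative.
Both success events are open conditions on the values of the $k$ copies of $S_T$, and these values are continuous in the signals $L_j$ and the other weights.
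By the portmanteau theorem, using good enough true signals in step 1 loses at most $\delta/4$.

\emph{A common variance.}
All inputs and activations are nonnegative.
A path with $\ell$ edges therefore multiplies its input by $W=\sigma^\ell(g_1)_+\cdots(g_{\ell-1})_+\,g_\ell$, and
\[
\E W=0,\qquad\E W^2=2(\sigma^2/2)^\ell,\qquad\E W^4=(3\sigma^2)^\ell\,\E W^2.
\]
Each bundle of paths in step 5 acts as one edge, whose weight is a sum of independent copies of $W$.
As $\ell_0\to\infty$, the sum of their variances tends to $s^2$.
The sum of their fourth moments tends to $0$, since $3\sigma^2<1$.
By Lyapunov's central limit theorem, these independent weights converge in law to the required Gaussians.
For large $\ell_0$, we lose at most another $\delta/4$. $\square$

\medskip
We turn to the capacity bound.
A \emph{tree at $v$} is defined recursively.
Its root is labelled by an edge $u\to v$.
If $u$ is a source, the root has no children.
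Otherwise it has some number $k\ge0$ of ordered children, each of which is a tree at $u$.
Let $|T|$ be the number of nodes of $T$.
Let $\phi_T(x)$ be the product over the nodes of
\[
\sqrt{\omega_v(u|x)}\,\sgn x_u\quad\text{if $u$ is a source},\qquad
\sqrt{\omega_v(u|x)\,p_k}\quad\text{if $u$ is hidden}.
\]

\begin{lemma}\label{lem:tree}
Summing over the trees at the output, $\kappa(x,x')=\sum_T\phi_T(x)\phi_T(x')$.
For all $x$ and $\lambda>0$,
\begin{equation}\label{eq:tail}
\sum_T\phi_T(x)^2\min(1,\lambda|T|)\le C\lambda^{2/3}.
\end{equation}
\end{lemma}

\paragraph{Proof of Lemma \ref{lem:tree}}
Equation \eqref{eq:kernel} reads
\[
\kappa_v(x,x')=\sum_{u\to v}\sqrt{\omega_v(u|x)\,\omega_v(u|x')}\ \times
\begin{cases}\sgn x_u\,\sgn x_u'&\text{if $u$ is a source},\\
\sum_kp_k\,\kappa_u(x,x')^k&\text{if $u$ is hidden}.\end{cases}
\]
Expanding the powers gives the first claim by induction on $v$.
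On the diagonal all terms are nonnegative, and off the diagonal the series converge absolutely by Cauchy--Schwarz.

If $Q_{\rm out}(x)=0$, every $\phi_T(x)$ vanishes.
Otherwise $\phi_T(x)^2$ is the law of a random tree.
Each node draws $u$ from $\omega_v(\cdot|x)$ and, unless $u$ is a source, draws its number of children from $(p_k)$.
If we let every node draw children, the tree can only grow.
So $|T|$ is stochastically dominated by the size $Z$ of a Galton--Watson tree with offspring law $(p_k)$, whatever the architecture.

We may assume $\lambda\le1$.
The number $G=\E e^{-\lambda Z}$ satisfies $G=e^{-\lambda}J(G)$.
By \eqref{eq:J},
\begin{equation}\label{eq:G}
(1-G)^{3/2}\le C(J(G)-G)=CG(e^\lambda-1)\le C\lambda.
\end{equation}
Now \eqref{eq:tail} follows from $\min(1,t)\le2(1-e^{-t})$. $\square$

\medskip
Let ${\cal P}_m$ be the class of functions
\[
\phi(x)=c\prod_{i\in I}\sgn x_i\ \prod_{l=1}^m\sqrt{P_l(x)/P_l'(x)},
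\]
where $c\ge0$, $I\subseteq\{1,\dots,d\}$, and $P_l\le P_l'$ are diagonal forms.
Every share is such a ratio, and the share of source $i$ vanishes when $x_i=0$.
Hence $\phi_T\in{\cal P}_{|T|}$.

\begin{lemma}\label{lem:disc}
In the setting of Theorem \ref{thm:cap}, with probability at least $1-1/n$, for all $m\ge1$ and $\phi\in{\cal P}_m$,
\[
\Big(\sum_jy_j\phi(x^j)\Big)^2\le\min\big(n,\,Cmd\log^2n\big)\sum_j\phi(x^j)^2.
\]
\end{lemma}

\paragraph{Proof of Lemma \ref{lem:disc}}
The bound with $n$ is Cauchy--Schwarz, so we may assume $5md\le n$.
For $t>0$ and $c>0$, the condition $|\phi(x)|>t$ is equivalent to
\[
\prod_lP_l(x)-(t/c)^2\prod_lP_l'(x)>0.
\]
This also holds when a denominator vanishes, since its numerator then vanishes too.
For fixed $x$, the left side is a polynomial of degree at most $m+1$ in $2m(d+1)+1\le5md$ variables, namely $(t/c)^2$ and the coefficients of the forms.
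By Warren's bound, the number of sets $S=\{j:\pm\phi(x^j)>t\}$ is at most $2^{d+1}(8en)^{5md}$.
By Hoeffding's inequality and a union bound over these sets and over $m$, with probability at least $1-1/n$ they all satisfy
\[
\Big|\sum_{j\in S}y_j\Big|\le C\sqrt{|S|\,md\log n}.
\]

Let $\psi$ be the positive or the negative part of $\phi$, with values $\psi_{(1)}\ge\dots\ge\psi_{(n)}$ on the data.
Integrating over its level sets,
\begin{align*}
\Big|\sum_jy_j\psi(x^j)\Big|
&\le C\sqrt{md\log n}\int_0^\infty\sqrt{\#\{j:\psi(x^j)>t\}}\,dt\\
&=C\sqrt{md\log n}\,\sum_j\psi_{(j)}\big(\sqrt j-\sqrt{j-1}\big).
\end{align*}
Since $\sum_j(\sqrt j-\sqrt{j-1})^2\le1+\log n$, Cauchy--Schwarz completes the proof. $\square$

\paragraph{Proof of Theorem \ref{thm:cap}}
We work on the event of Lemma \ref{lem:disc}, which does not refer to any architecture.
Put $\lambda=Cd\log^2n/n$.
By Lemma \ref{lem:tree},
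\begin{equation}\label{eq:main}
M_\kappa^2=\frac1{n^2}\sum_T\Big(\sum_jy_j\phi_T(x^j)\Big)^2
\le\frac1n\sum_j\sum_T\phi_T(x^j)^2\min(1,\lambda|T|)\le C\lambda^{2/3}.
\end{equation}
This is \eqref{eq:cap1}.
By \eqref{eq:margin} and Lemma \ref{lem:width}, $\E_\theta M^2\le M_\kappa^2+CD^2\sqrt\tau$, which gives \eqref{eq:cap2}.

For \eqref{eq:cap3}, we may assume $\lambda\le1$.
Since $J'(1)=1$, every term in the recursion for $\Theta_v$ is a diagonal form when $x=x'$.
After normalization, the recursion has the same shape as the one for $\kappa_v$, with shares that are ratios of diagonal forms.
A term $H_u$ is expanded as before.
A term $J'(\kappa_u)\Theta_u$ produces one child that expands $\Theta_u$, and a number of ordinary trees at $u$ with generating function $J'$.
So $\vartheta$ also has an expansion with $\phi_T\in{\cal P}_{|T|}$.

The associated random tree has a spine of at most $D$ nodes that expand tangent kernels.
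The last of these is the root of a tree dominated by the Galton--Watson tree of Lemma \ref{lem:tree}.
Each of the others carries ordinary trees whose number has generating function $J'$.
Therefore $\E e^{-\lambda|T|}\ge(e^{-\lambda}J'(G))^DG$.
Since $1-J'(G)=\arccos(G)/\pi\le C\sqrt{1-G}$, inequality \eqref{eq:G} gives $1-\E e^{-\lambda|T|}\le CD\lambda^{1/3}$.
Repeating \eqref{eq:main} yields $M_\vartheta^2\le CD\lambda^{1/3}$. $\square$

\paragraph{Proof of Corollary \ref{cor:hard}}
Given the features, $Y$ is their inner product with a standard Gaussian vector.
If $\Phi(x)$ and $\Phi(x')$ are nonzero and form an angle $\phi$, then $|\sgn Y(x)-\sgn Y(x')|$ has conditional mean $2\phi/\pi$.
If exactly one of them vanishes, this mean is $1$.
A chord is no longer than its arc, so by Theorem \ref{thm:comp},
\[
\E\|\bar\Phi(x)-\bar\Phi(x')\|\le\frac\pi2\E|\sgn Y(x)-\sgn Y(x')|
\le\frac\pi2\E|\sgn Y_{\rm lin}(x)-\sgn Y_{\rm lin}(x')|.
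\]
For i), we have $nM\le\sum_j\|\bar\Phi(x^{2j})-\bar\Phi(x^{2j-1})\|$, and the sign of an affine function has total variation at most $2$ along a line.

For ii), write the inputs as $b\in\{\pm1\}^p$, and let $b^{(i)}$ be $b$ with bit $i$ flipped.
Then $M\le\frac1{2p}\sum_i\E_b\|\bar\Phi(b)-\bar\Phi(b^{(i)})\|$.
The function $s=\sgn Y_{\rm lin}$ is monotone in each bit, so by Cauchy--Schwarz and Bessel's inequality,
\[
\sum_i\E_b|s(b)-s(b^{(i)})|=2\sum_i|\E_b\,s(b)b_i|\le2\sqrt p.\qquad\square
\]

\paragraph{Proof of Corollary \ref{cor:value}}
The empirical Rademacher complexity of ${\cal F}_B$ is $B\,\E_y\sup M_\kappa$, where the supremum is over architectures.
Since $M_\kappa\le1$, inequality \eqref{eq:cap1} bounds it by $CB(d\log^2n/n)^{1/3}$ on every sample.
For a $1$-Lipschitz loss with values in $[0,b]$, the uniform deviation is, with probability $1-\delta$, at most $C$ times the Rademacher complexity plus $Cb\sqrt{\log(2/\delta)/n}$ \cite{BM}.
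As $\kappa(x,x)\le1$, this applies to the hinge loss with $b=1+B$. $\square$

\end{document}
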